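# Tight Conditional Lower Bounds for Quartet and Supertree Amalgamation on Sparse Samples with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum quartet consistency has an approximation scheme on sparse random samples that are error-free or carry uniform noise. We determine how much of this survives when the errors are not uniform. The input consists of $m\gg n\log n$ independent trees, each on a uniformly random set of $k$ out of $n$ taxa, where $k\ge4$ is fixed. The error probability may depend arbitrarily on the set, and its average is at most a constant $\eta$. The *excess* of a solution is the fraction of the input that it violates, minus the optimal fraction.

Let $2\le t<k$ and $\delta>0$. Under the standard hypothesis that noisy $(t+1)$-XOR is hard, we prove that polynomial time algorithms incur excess $\Omega(\eta^{(t+1)/3})$ when $m\le n^{(t+1)/2-\delta}$. We also prove, unconditionally, that for every fixed $\epsilon>0$, excess $O(\eta^{(t+1)/3})+\epsilon$ is attainable in nearly linear time from $O(n^{t/2}\log n)$ samples. For quartets, the best possible excess is therefore, under the hypothesis, $\Theta(\eta)$ below $n^{3/2}$ samples and $\Theta(\eta^{4/3})$ between $n^{3/2}$ and $n^2$.

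**keywords:** phylogenetic reconstruction, quartet amalgamation, supertrees, average-case hardness.

## 1 Introduction

Supertree methods infer a large phylogeny by combining many small ones. When the small trees are quartets, finding a phylogeny that agrees with as many of them as possible is the *maximum quartet consistency* problem (MQC). It is NP-hard [19], and under the Unique Games Conjecture its trivial approximation ratio $1/3$ is optimal [7]. On complete inputs it has an approximation scheme [12].

Snir and Yuster studied inputs obtained by sampling the quartets of an unknown $n$-taxa tree. They first obtained the ratio $0.425$ [17]. They then gave a linear time algorithm that satisfies a $1-\epsilon$ fraction of a sample of size $\Theta(n^2\log n)$, and observed that it tolerates a $\Theta(\epsilon^2)$ fraction of errors [18]. Arvanitakis, Chatziafratis, Luo and Makarychev [4] recently reduced the sample size to $O(n)$. Their algorithm allows random classification noise, in which all quartets have the same error probability and the two wrong topologies are equally likely.

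In practice some quartets are much harder to infer than others. We therefore let the errors depend on the taxa, and bound only their overall rate $\eta$. How close to the optimum can an efficient algorithm then get?

Work on constraint satisfaction suggests where the answer may change. For Boolean constraints of arity $k$ on a random hypergraph with adversarial signs, there is an approximation scheme at $n^{k/2}$ constraints [9]. Conversely, the conjectured hardness of sparser random formulas yields sample size lower bounds for learning [6, 8]. Purely random quartets can be certified to have value at most $5/9+\epsilon$ at about $n^{3/2}$ samples, and at most $1/3+\epsilon$ at $n^2$ samples [5]. It is thus natural to expect that an approximation scheme needs $n^2$ quartets. These results do not say how much must be lost with fewer quartets when the input is nearly correct.

Our main result determines this loss up to a constant factor, assuming the hardness of noisy XOR. For quartets it reads as follows. The upper bounds carry an arbitrarily small additive constant.

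| sample size | best excess in polynomial time |
|---|---|
| $n\log n\ll m\le n^{3/2-\delta}$ | $\Theta(\eta)$ |
| $n^{3/2}\log n\ll m\le n^{2-\delta}$ | $\Theta(\eta^{4/3})$ |
| $n^2\log n\ll m$ | $0$ |

Thus the exponent $2$ of [18] cannot be lowered for an approximation scheme that accepts a fixed positive rate of such errors. There is also an earlier threshold, $n^{3/2}$, beyond which the loss is of smaller order than the error rate itself. For input trees on $k$ taxa we obtain the whole sequence of thresholds: until $n^{k/2}$ is reached, each factor $\sqrt n$ in the sample size buys exactly a factor of order $\eta^{1/3}$ in the excess.

### 1.1 Preliminaries

Unless said to be rooted, a *tree* is unrooted, has internal degrees $3$, and has labeled leaves. For a set $Z$ of leaves, $T|Z$ is the tree that $T$ induces on $Z$. A tree $L$ on $Z$ is *satisfied* by $T$ if $T|Z=L$, and is *violated* otherwise. A *quartet* is a tree on four leaves, written $ab|cd$. A tree is determined by its induced quartets.

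Fix $k\ge4$, and let $K=(2k-5)!!$ be the number of trees on $k$ given leaves. A *source* on $n$ taxa assigns to each $k$-set $Z$ an arbitrary probability distribution over the trees on $Z$. A *draw* picks $Z$ uniformly and then a tree from its distribution. A *sample* $\mathcal Q$ consists of $m$ independent draws.

Let $\mathrm{err}(T)$ be the probability that $T$ violates a draw. The *error rate* of the source is $\min_T\mathrm{err}(T)$. Let $\mathrm{err}_{\mathcal Q}(T)$ be the fraction of $\mathcal Q$ that $T$ violates. The *excess* of a tree $T^*$ is
$$\mathrm{err}_{\mathcal Q}(T^*)-\min_T\mathrm{err}_{\mathcal Q}(T).$$
There are at most $(2n)^n$ trees, so Hoeffding's inequality shows that with probability $1-o(1)$,
$$\max_T|\mathrm{err}_{\mathcal Q}(T)-\mathrm{err}(T)|=O\Big(\sqrt{n\log n/m}\Big).\tag{1}$$

An instance of *noisy $s$-XOR* on $N$ variables is a list of independent pairs $(E,y)$, where $E$ is a uniform $s$-subset of $[N]$ and $y$ is a bit. In the *null* case $y$ is uniform. In the *planted* case a uniform $x\in\{0,1\}^N$ is chosen once, and each $y$ equals $\sum_{i\in E}x_i \bmod 2$ with probability $3/4$.

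**Hypothesis XOR$_s$.** *For every fixed $\delta>0$, no randomized polynomial time algorithm, given $\lfloor N^{s/2-\delta}\rfloor$ pairs, distinguishes the two cases with advantage at least $1/2$ for all large $N$.*

This is the usual sparse parity with noise assumption, going back to [1, 3, 10]. It is unproved. The exponent $s/2$ is the one reached by known refutation algorithms [2], and is optimal for sum-of-squares refutations of constant degree [13].

**Theorem 1.1.** *For every $k\ge4$ there is $c_k>0$ such that the following holds. Let $2\le t<k$ and assume Hypothesis XOR$_{t+1}$. Fix $\eta\in(0,1]$ and $\delta>0$. Let $m=m(n)$ be polynomial time computable, with $m/(n\log n)\to\infty$ and $m\le n^{(t+1)/2-\delta}$. Then no randomized polynomial time algorithm has the following guarantee: for all large $n$ and every source of error rate at most $\eta$, given a sample of size $m$, it returns with probability at least $2/3$ a tree of excess at most $c_k\eta^{(t+1)/3}$.*

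**Theorem 1.2.** *For every $k\ge4$ there is $C_k$ such that the following holds. Let $2\le t\le k$ and fix $\epsilon>0$. There are a constant $C$ and a randomized $O(m+n\log^2n)$ time algorithm that, for all large $n$, given a sample of size $m\ge Cn^{t/2}\log n$ from a source of error rate at most $\eta$, returns with probability at least $0.9$ a tree of excess at most*
$$C_k\eta^{(t+1)/3}+\epsilon .$$
*If $t=k$, the excess is at most $\epsilon$. The algorithm does not need to know $\eta$.*

The exponent has a simple origin. A clade containing a $\sigma$ fraction of the taxa can be scrambled at error rate $O(\sigma^3)$, since only input trees with three taxa in the clade see its inner structure. A fraction of order $\sigma^{t+1}$ of the input has $t+1$ taxa in the clade, and these trees can encode parity equations. The harder part is to show that no arrangement of errors, in any tree, hides more. This rests on an inequality for random paths in a tree (Lemma 2.3).

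Section 2 proves the combinatorial lemmas. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, and Section 5 discusses their scope.

## 2 Moving leaves in a tree

Both theorems concern several taxa, each with two possible locations in a tree. We first construct a tree in which the induced topology detects the parity of the choices. We then show that for independent random locations, it is rare that many choices matter simultaneously.

### 2.1 A tree that detects parity

For $s\ge3$ we define a tree $H_s$ whose leaves are $i^0,i^1$ for $i\in[s]$, and one more leaf $*$. Take the quartet $AB|CD$ and replace its four leaves by arbitrary rooted binary trees on the sets
$$A=\{1^0,4^1\}\cup\{i^0:5\le i\le s\},\qquad B=\{2^0,3^1\}\cup\{i^1:5\le i\le s\},$$
$$C=\{3^0,1^1\},\qquad D=\{4^0,2^1,*\}.$$
If $s=3$, omit $4^0$ and $4^1$. For $x\in\{0,1\}^s$, let $H(x)$ be the tree induced on $1^{x_1},\dots,s^{x_s}$, with the superscripts erased. If $s=3$, include $*$ as a fourth leaf of $H(x)$.

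**Lemma 2.1.** *If $H(x)=H(0)$, then $x$ has even weight.*

*Proof.* If $s=3$, regard $*$ as $4^0$ and put $x_4=0$. The tree $H(0)$ induces $12|34$. If $x_4=1$ and $x_1=0$, then among $1,2,3,4$ exactly $1$ and $4$ lie in $A$, and $H(x)$ induces $14|23$. Hence $x_4\le x_1$. The same argument for $C$, $B$ and $D$ gives $x_1\le x_3\le x_2\le x_4$. The first four bits are therefore equal, which settles $s\le4$.

Let $i\ge5$. The tree $H(0)$ induces $1i|23$. If the first four bits are $1$, then $H(x)$ induces $12|3i$. If they are $0$ and $x_i=1$, it induces $2i|13$. Thus $x=0$ when $s\ge5$. $\square$

### 2.2 Random moves

In this subsection $T$ is a rooted full binary tree, and each vertex counts as its own ancestor and descendant. Let $z_1,\dots,z_k$ be independent, identically distributed pairs of leaves, $z_i=(a_i,a_i')$. Their common distribution is arbitrary. Let $P_i$ be the path between $a_i$ and $a'_i$, and let $v_i=lca(a_i,a_i')$ be its top vertex.

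**Definition 1.** For distinct $i,j,l$, write $i\leftarrow\{j,l\}$ if $P_i$ contains $lca(b,c)$ for some $b\in z_j$ and $c\in z_l$. Position $i$ is *active* if this holds for some $j,l$. Put $u=\Pr[1\leftarrow\{2,3\}]$.

**Lemma 2.2.**

1. $\Pr[P_1\cap P_2\cap P_3\ne\emptyset]\le3u$.
2. *For every vertex $v$,* $\Pr[v\in P_1]\le(3u)^{1/3}$.
3. *For every leaf $c$,* $\Pr[v_1\text{ is an ancestor of }c\text{ and }v_1\in P_2]\le3u^{2/3}$.

*Proof.* Suppose that $v$ lies on all three paths. Each $P_i$ contains the path from $v$ down to one of its ends, say $b_i$. The lowest common ancestor of $b_1,b_2,b_3$ then lies on all three paths, and it is the lowest common ancestor of two of these leaves. So one of the three relations $i\leftarrow\{j,l\}$ on $\{1,2,3\}$ holds. This proves part 1. Part 2 follows by independence, and in particular $u>0$.

For part 3, write
$$p(v)=\Pr[v_1=v],\qquad \psi(v)=\Pr[v\in P_1],\qquad F(v)=\Pr[v_1\text{ is a descendant of }v].$$
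We must bound $\sum p(v)\psi(v)$ over the ancestors $v$ of $c$. Suppose that $v_1=v$, that $v\in P_2$, and that $v_3$ is a descendant of $v$. Then one end $b$ of $P_1$ has $lca(b,a_3)=v$, so $2\leftarrow\{1,3\}$. Consequently
$$\sum_v p(v)\psi(v)F(v)\le u .$$
The vertices with $F(v)>u^{1/3}$ thus contribute at most $u^{2/3}$ to our sum. The remaining ancestors of $c$ are all descendants of the highest among them, so their total $p$-mass is at most $u^{1/3}$. By part 2 they contribute at most $3^{1/3}u^{2/3}$. $\square$

**Lemma 2.3.** *For every $s\le k$, the probability that at least $s$ positions are active is $O_k(u^{s/3})$.*

*Proof.* We associate a *schedule* with every outcome. Initially, the inactive positions are marked. While an unmarked position remains, take an unmarked $i$ for which $v_i$ is deepest, choose $j,l$ with $i\leftarrow\{j,l\}$, and mark $i,j,l$. The schedule records the initial marked set and the successive triples $(i,j,l)$.

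Consider one step. There are $b\in z_j$ and $c\in z_l$ with $lca(b,c)\in P_i$, so both $b$ and $c$ are descendants of $v_i$. If $j$ was unmarked, then $v_j$ is an ancestor of $b$ that is no deeper than $v_i$, and hence $v_i\in P_j$. The same applies to $l$. So one of the following events occurs, according to the number of newly marked positions.

* Only $i$ is new, and $P_i$ contains one of at most four vertices determined by $z_j,z_l$.
* Two positions are new, say $i$ and $j$. Then $v_i$ is an ancestor of a member of $z_l$, and $v_i\in P_j$.
* All three are new, and $P_i\cap P_j\cap P_l\ne\emptyset$.

Now fix a schedule with at least $s$ initially unmarked positions. We bound the probability that all the events it prescribes occur, without conditioning on its being the schedule of the outcome. Reveal the independent pairs in the order in which the schedule marks them. By Lemma 2.2, the event of a step that reveals $r$ new pairs has probability at most $6u^{r/3}$, whatever the earlier pairs are. All the events therefore occur with probability at most $6^ku^{s/3}$. The number of schedules depends only on $k$, and the union bound completes the proof. $\square$

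## 3 Proof of the lower bound

We follow the general strategy of [6, 8], which turns a random constraint satisfaction instance into a sample. Put $s=t+1$ and $\sigma=1/\lceil k\eta^{-1/3}\rceil$. Given a noisy $s$-XOR instance on $N$ variables, we use $n=N/\sigma$ taxa. They consist of the set $S=[N]$ and a set $R$ of $n-N$ further taxa.

### 3.1 Constructing the sample

Fix a rooted binary tree $T_R$ on $R$. A tree on all the taxa is *admissible* if it is obtained by joining the root of $T_R$ to the root of some rooted binary tree on $S$. A tree on a $k$-set $Z$ is *admissible* if it is induced by an admissible tree. Let $K_Z$ be the number of admissible trees on $Z$. It depends only on $|Z\cap S|$. It equals $1$ when $|Z\cap S|\le2$, and otherwise $3\le K_Z\le K$.

Split $S$ into fixed sets $S_1,\dots,S_s$ whose sizes differ by at most one. Call $Z$ *transversal* if it contains exactly one taxon from each $S_i$.

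For $x\in\{0,1\}^S$, construct an admissible tree $T_x$ from $H_s$ as follows. Replace $*$ by $T_R$, and replace each leaf $i^b$ by any rooted binary tree on $\{v\in S_i:x_v=b\}$, suppressing the leaf if this set is empty. The tree $T_0$, corresponding to the all-zero vector, is known to the reduction.

To generate a draw, first choose $|Z\cap S|$ with its distribution for a uniform $k$-set. If it equals $s$, take an unused pair $(E,y)$, set $Z\cap S=E$, and choose the rest of $Z$ uniformly from $R$. Otherwise choose $Z$ uniformly subject to the chosen intersection size. Thus $Z$ is a uniform $k$-set.

If $Z$ is not transversal, output a uniformly random admissible tree on $Z$. If $Z$ is transversal, output each admissible tree $L$ with probability
$$\frac1{K_Z}+\frac{(-1)^y}{K_Z-1}\left(\mathbf 1[L=T_0|Z]-\frac1{K_Z}\right).\tag{2}$$
These numbers are nonnegative and sum to $1$. For large $N$, generating $m$ draws uses at most $N^{s/2-\delta/2}$ pairs.

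### 3.2 Analysis

Put
$$e_0=1-\mathbb E_Z[1/K_Z],\qquad \Gamma=\frac{\sigma^s}{2K(4k)^k}.$$

**Lemma 3.1.** *In the null case, the draws come from a source in which every tree has $\mathrm{err}\ge e_0$. In the planted case, conditionally on $x$, they come from a source of error rate at most $\eta$. With probability $1-o(1)$ over $x$, this source has $\mathrm{err}(T_x)\le e_0-\Gamma+o(1)$.*

*Proof.* In the null case (2) averages to $1/K_Z$. No tree on $Z$ then has probability greater than $1/K_Z$, which gives the first claim.

In the planted case the draws are independent given $x$. Since $T_x$ is admissible,
$$\mathrm{err}(T_x)\le\Pr[|Z\cap S|\ge3]\le\binom k3\sigma^3\le\eta .$$

For a transversal $Z$, let $x_Z\in\{0,1\}^s$ list the bits of its taxa in $S_1,\dots,S_s$, and let $\chi(Z)=(-1)^{|x_Z|}$. Given $x$ and $Z$, the mean of $(-1)^y$ is $\chi(Z)/2$. So $T_x$ satisfies the draw with probability
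$$\frac1{K_Z}+\frac{\chi(Z)}{2(K_Z-1)}\left(\mathbf 1[T_x|Z=T_0|Z]-\frac1{K_Z}\right).\tag{3}$$
If $x_Z=0$, then $T_x|Z=T_0|Z$. Conversely, $T_x|Z=T_0|Z$ implies $H(x_Z)=H(0)$. For $s=3$ this uses that $Z$ meets $R$, which holds since $k\ge4$. By Lemma 2.1,
$$\chi(Z)\,\mathbf 1[T_x|Z=T_0|Z]\ge\mathbf 1[x_Z=0].$$

With probability $1-o(1)$, a fraction $1/2+o(1)$ of the bits in each $S_i$ are ones. For such $x$ and a uniform transversal $Z$, the distribution of $x_Z$ is within $o(1)$ of uniform. In particular $\mathbb E\chi(Z)=o(1)$. Since $K_Z$ is the same for all transversal sets, the second term of (3) has mean at least $2^{-s-1}/K-o(1)$.

The probability that $Z$ is transversal tends to
$$\frac{k!}{(k-s)!}\Big(\frac\sigma s\Big)^s(1-\sigma)^{k-s}\ge2^{-k}\Big(\frac\sigma k\Big)^s .$$
On every other set, $T_x$ satisfies the draw with probability exactly $1/K_Z$. Hence $e_0-\mathrm{err}(T_x)\ge\Gamma-o(1)$. $\square$

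*Proof of Theorem 1.1.* Since $\sigma\ge\eta^{1/3}/(2k)$, we can choose $c_k>0$ such that $c_k\eta^{s/3}\le\Gamma/4$. Suppose that an algorithm with the stated guarantee exists. Run it on the constructed sample, and answer "planted" if its output $T^*$ has $\mathrm{err}_{\mathcal Q}(T^*)\le e_0-\Gamma/2$.

In the null case this happens with probability $o(1)$, by (1) and Lemma 3.1. In the planted case, with probability at least $2/3-o(1)$,
$$\mathrm{err}_{\mathcal Q}(T^*)\le\mathrm{err}_{\mathcal Q}(T_x)+\Gamma/4\le e_0-3\Gamma/4+o(1).$$
The advantage is at least $2/3-o(1)$, contradicting Hypothesis XOR$_s$. $\square$

## 4 Proof that the lower bound is tight

The algorithm divides the taxa into a constant number of equal *cells* and tries all trees on the cells. We find the cells by an energy increment argument, as in algorithmic regularity lemmas [11]. The spectral step estimates a Gram matrix from samples that collide in some coordinates. This idea comes from tensor completion [15, 21].

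We set aside a constant number of taxa so that all the divisions below are exact. Draws that meet these taxa are ignored while building the cells, and the taxa are attached arbitrarily to each candidate tree. This changes all values of $\mathrm{err}$ by $o(1)$.

It is convenient to use *ordered draws* $(a,L)$. Here $a=(a_1,\dots,a_k)$ consists of independent uniform taxa, and $L$ is a tree on the positions $[k]$. If the taxa are distinct, $L$ is drawn from the source. Otherwise $L$ is uniform. To simulate an ordered draw, generate a uniform tuple. If it has no repetition, replace it by a fresh draw from the source with its taxa in random order. The law of $(a,L)$ is invariant under permutations of the positions.

### 4.1 Finding a regular partition

Let $\mathcal P$ be a partition into $\kappa$ equal cells, and let $V_i$ denote the cell containing $a_i$. A *context* is a tuple
$$\omega=(a_2,\dots,a_t,\ V_{t+1},\dots,V_k,\ \ell),$$
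where $\ell$ is a tree on $[k]$. The set $\Omega$ of contexts has size $n^{t-1}\kappa^{k-t}K$. Norms and inner products of functions on $\Omega$ refer to the uniform probability measure.

For a taxon $b$, let $w_b(\omega)$ be the probability that $L=\ell$, given that $a_1=b$ and that positions $2,\dots,k$ agree with $\omega$. For a cell $V$ and a function $f:V\to\mathbb R$, put
$$w_f=\mathbb E_{b\in V}f(b)w_b,\qquad \bar w_V=\mathbb E_{b\in V}w_b .$$
Note that $\|w_f\|\le\mathbb E|f|$.

**Definition 2.** Let $\lambda(V)=\max\{\|w_f\|^2:\mathbb Ef=0,\ \mathbb Ef^2=1\}$, so that $\lambda(V)\le1$. The partition is *$\zeta$-regular* if the average of $\lambda(V)$ over its cells is at most $\zeta$.

**Lemma 4.1.** *Fix $\kappa$ and $\xi\in(0,1)$. There is a procedure BISECT$(V)$ that uses $O(n^{t/2}\log n)$ fresh draws and $O(n^{t/2}\log n+n\log^2n)$ time, and returns $g:V\to\{-1,1\}$ with $\sum_b g(b)=0$. If $\lambda(V)\ge\xi$ and $n$ is large, the expected value of $\|w_g\|^2$ is at least $\xi^2/5000$.*

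*Proof.* Put $d=|V|$, and let $G$ be the positive semidefinite matrix with entries $G_{bc}=\langle w_b,w_c\rangle/d$ for $b,c\in V$. When $\mathbb Ef^2=1$, the Rayleigh quotient of $f$ for $G$ is $\|w_f\|^2$.

*Estimating $G$.* Create $\lceil C'\log n\rceil$ bins for each context, where $C'$ is a large constant. Put $\nu=n^{1-t/2}\le1$. Take a Poisson number of ordered draws, with mean $\kappa\nu$ times the number of bins. This mean is $O(n^{t/2}\log n)$. For each draw with $a_1\in V$, choose a uniform $\ell$ and place the record $(a_1,\mathbf 1[L=\ell])$ in a random bin of the resulting context.

The bins are independent, and each receives a Poisson number of records with mean $\nu$. A bin has at least two records with probability $p\in[\nu^2/6,\nu^2/2]$. The expected number $D$ of such bins is $O(n\log n)$ and at least $C'n\log n/6$.

For a bin whose first two records are $(b,Y)$ and $(c,Y')$, define
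$$W=\tfrac d2\,YY'\,(e_be_c^{\top}+e_ce_b^{\top}).$$
For the other bins put $W=0$. Let $\hat G=D^{-1}\sum W$. Then $\mathbb E\hat G=G$, $\|W\|\le d$, and $\mathbb EW^2\preceq pd\cdot\mathrm{Id}$.

The matrix Bernstein inequality [20] concerns independent symmetric $d\times d$ matrices $X_i$ of mean zero with $\|X_i\|\le B$ and $\|\sum\mathbb EX_i^2\|\le v$. It states that
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge x\Big]\le2d\exp\big(-x^2/(2v+2Bx/3)\big).$$
Apply it to the matrices $W-\mathbb EW$, with $B=2d$, $v=Dd$ and $x=\xi D/8$. For sufficiently large $C'$, we get $\|\hat G-G\|\le\xi/8$ with probability $1-o(1)$.

*Finding a direction.* Let $\Pi$ be the projection onto the functions of mean zero. On the event above, $\Pi(\hat G+\mathrm{Id})\Pi$ is positive semidefinite and has norm at most $3$. With probability $1-o(1)$, $O(\log n)$ steps of the power method from a random start approximate its largest Rayleigh quotient within $\xi/8$ [14]. We obtain $f$ with
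$$\mathbb Ef=0,\qquad\mathbb Ef^2=1,\qquad\|w_f\|^2\ge\lambda(V)-3\xi/8\ge\xi/4 .$$

*Rounding.* Put $M=8/\sqrt\xi$, $f_1=f\cdot\mathbf 1[|f|\le M]$ and $f_2=f_1-\mathbb Ef_1$. Since $\mathbb E|f-f_1|\le1/M$,
$$\|w_{f_2}\|\ge\sqrt\xi/2-2/M=\sqrt\xi/4 .$$
Take a uniform perfect matching of $V$. Give the members of each pair $\{b,c\}$ opposite signs, setting $g(b)=1$ with probability $\frac12+\frac{f_1(b)-f_1(c)}{4M}$. The expected value of $g(b)$ is $\frac d{d-1}\cdot\frac{f_2(b)}{2M}$. By convexity, the expected value of $\|w_g\|^2$ is at least $\xi^2/4096$. Allowing for the failure probability $o(1)$ gives the claimed bound.

The records are grouped by radix sort, and each power step takes $O(n\log n)$ time. If the number of draws or of bins with at least two records exceeds twice its mean, we return an arbitrary bisection. This too has probability $o(1)$. $\square$

Start with any partition $\mathcal P_0$ into $\kappa_0$ equal cells. Obtain $\mathcal P_{j+1}$ by running BISECT on every cell of $\mathcal P_j$ and splitting the cell according to the signs. Perform $r=\lceil5000/\xi^4\rceil$ rounds.

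**Lemma 4.2.** *With probability at least $1-\xi$, some $\mathcal P_j$ with $j<r$ is $2\xi$-regular.*

*Proof.* Let $\Phi_j=\mathbb E_V\|\bar w_V\|^2\in[0,1]$, computed for $\mathcal P_j$. With the contexts held fixed, the two halves of $V$ have averages $\bar w_V\pm w_g$. Splitting the cells thus adds $\mathbb E_V\|w_g\|^2$ to $\Phi_j$. Refining the contexts cannot decrease it, by convexity.

Let $\alpha_j$ be the fraction of cells of $\mathcal P_j$ with $\lambda(V)\ge\xi$. Lemma 4.1 gives $\sum_{j<r}\mathbb E\alpha_j\le5000/\xi^2$, so $\mathbb E\alpha_j\le\xi^2$ for some $j$. By Markov's inequality, $\alpha_j\le\xi$ with probability at least $1-\xi$. In that case $\mathcal P_j$ is $2\xi$-regular. $\square$

### 4.2 Resampling inside the cells

Fix a $2\xi$-regular partition $\mathcal P$ and a tree $T$ minimizing $\mathrm{err}$. For an ordered draw $(a,L)$, put $I=(V_1,\dots,V_k)$. Given $I$, choose $a'_i\in V_i$ uniformly, independently of each other and of $(a,L)$. Unconditionally, the pairs $z_i=(a_i,a_i')$ are independent and identically distributed.

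Order the taxa by a depth-first traversal of $T$. A set of taxa is *simple* if its indicator changes value at most four times along this order. The leaves on one side of an edge form an interval or the complement of an interval. Hence the intersection of two such sides is simple. Let $h$ be a positive integer, and put
$$\gamma=K\big(\sqrt{2h\xi}+4/h\big).$$

**Lemma 4.3.** *Let $i\in J\subseteq[k]$ with $|J|\le t$. Let $A$ be a simple set that is determined by $I$, $L$, the taxa $a_j$ with $j\in J\setminus\{i\}$, and the taxa $a'_j$ with $j\ne i$. Then*
$$\big|\Pr[a_i\in A]-\Pr[a_i'\in A]\big|\le\gamma .$$

*Proof.* By symmetry assume that $i=1$ and $J\subseteq[t]$. Condition on $I$, on $a_2,\dots,a_t$ and on $a_2',\dots,a_k'$, and sum over the $K$ values of $L$. The difference is then at most
$$K\,\mathbb E_V\mathbb E_\omega\max_{A\text{ simple}}\Big|\mathbb E_{b\in V}\mathbf 1_A(b)\big(w_b(\omega)-\bar w_V(\omega)\big)\Big| .$$
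Divide $V$ into $h$ equal blocks that are consecutive in the order. A simple set cuts at most four blocks, and these contribute at most $4/h$. A whole block $B$ contributes $w_f(\omega)$, where $f=\mathbf 1_B-1/h$, and
$$\mathbb E_\omega|w_f(\omega)|\le\|w_f\|\le\sqrt{\lambda(V)/h}.$$
Sum over all $h$ blocks and use $\mathbb E_V\sqrt{\lambda(V)}\le\sqrt{2\xi}$. $\square$

We next show that the cells nearly determine the quartets of $T$. The proof uses a quadratic function of a cut, in the spirit of the quartet graphs of [16, 17].

Let $q(L)$ be the quartet that $L$ induces on positions $1,2,3,4$. Let $q(a)$ be the quartet on these positions that $T$ induces through $a_1,\dots,a_4$. If these four taxa are not distinct, $q(a)$ is a special symbol.

**Lemma 4.4.** *There is a quartet $q^*(I)$, depending only on $I$, such that*
$$\Pr[q(a)\ne q^*(I)]\le55\eta+1296\gamma+o(1).$$

*Proof.* Given $I$, assign to each leaf $b$ the weight $\sum_{i\le4}\Pr[a_i=b\mid I]$. The total weight is $4$, and each leaf has weight $o(1)$. Since $T$ is binary, some edge has at least a third of the weight on each side. Let $A=A(I)$ be its lighter side, and put $p_i=\Pr[a_i\in A\mid I]$. Then $4/3\le p_1+p_2+p_3+p_4\le2$.

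We give the next definitions for $p_1\ge p_2\ge p_3\ge p_4$. For other values of $I$, permute the four positions accordingly. Put $q^*(I)=12|34$ and
$$\varphi(a)=(x_1-x_3)(x_2-x_4),\qquad\text{where }x_i=\mathbf 1[a_i\in A].$$
We have $p_1\in[1/3,1]$ and $p_2\ge(4/3-p_1)/3$, so $p_1p_2\ge1/9$. Also $p_3\le2/3$ and $p_4\le1/2$. Hence
$$\beta_I:=\Pr[\varphi(a)=1\mid I]\ge p_1p_2(1-p_3)(1-p_4)\ge1/54 .$$

For distinct taxa, $\varphi(a)=1$ forces $q(a)=12|34$, while $\varphi(a)=-1$ forces $q(a)=14|23$. Therefore, in all cases,
$$\mathbf 1[q(L)=q^*(I)]\,\varphi(a)\ \ge\ \mathbf 1[\varphi(a)=1]-\mathbf 1[q(L)\ne q(a)].\tag{4}$$

Expand $\varphi=\sum_{i<j\le4}c_{ij}(I)x_ix_j$, with $c_{ij}(I)\in\{0,\pm1\}$. For each of the six pairs and each of the two signs, consider the event that $c_{ij}(I)$ has that sign, $q(L)=q^*(I)$, and $a_i,a_j\in A$. Since $t\ge2$, two applications of Lemma 4.3 replace $a_i,a_j$ by $a_i',a_j'$ in this event. In each application the simple set is $A(I)$ when the other conditions hold, and is empty otherwise.

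Replacing $\varphi(a)$ by $\varphi(a')$ thus changes the expectation of the left side of (4) by at most $24\gamma$. Put $\pi_I=\Pr[q(L)=q^*(I)\mid I]$. Given $I$, the tuple $a'$ is independent of $L$, and $\mathbb E[\varphi(a')\mid I]\le\beta_I$. Taking expectations in (4) gives
$$\mathbb E[\pi_I\beta_I]+24\gamma\ge\mathbb E\beta_I-\eta-o(1).$$
It follows that $\Pr[q(L)\ne q^*(I)]\le54(\eta+24\gamma)+o(1)$. Adding $\Pr[q(L)\ne q(a)]\le\eta+o(1)$ proves the lemma. $\square$

**Lemma 4.5.** *$T$ can be rooted by subdividing an edge so that the quantity $u$ of Definition 1 satisfies $u=O(\eta+\gamma)+o(1)$.*

*Proof.* For a leaf $\rho$, root $T$ on the edge incident with $\rho$, and let $u(\rho)$ be the resulting value. Take $\rho=a_4$, which is uniform and independent of $z_1,z_2,z_3$. With probability $1-o(1)$, no two of $z_1,z_2,z_3,\{a_4\}$ share a taxon.

In that case, for $b_2\in z_2$ and $b_3\in z_3$, the vertex $lca(b_2,b_3)$ is the median of $b_2,b_3,a_4$. If it lies on $P_1$, then $a_1$ and $a_1'$ are in different branches at this vertex, so they form different quartets with $b_2,b_3,a_4$.

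Thus $1\leftarrow\{2,3\}$ implies that one of the eight tuples $(b_1,b_2,b_3,a_4)$ with $b_i\in z_i$ does not induce $q^*(I)$. Jointly with $I$, each of these tuples is distributed as $(a_1,\dots,a_4)$. Hence
$$\mathbb E_\rho u(\rho)\le8\Pr[q(a)\ne q^*(I)]+o(1),$$
and Lemma 4.4 provides a suitable $\rho$. $\square$

For a $k$-tuple $b$ of distinct taxa, let $\tau(b)$ be the tree that $T$ induces on its positions. For a tuple with a repetition, let $\tau(b)$ be a special symbol. The preceding lemmas show that resampling changes $\tau$ with probability $O_k(\eta+\gamma)+o(1)$. The next lemma gives a sharper bound on the net loss in agreement with $L$ when $t\ge3$.

**Lemma 4.6.** *If $\gamma\le1$, then*
$$\Pr[\tau(a')\ne L]\le\mathrm{err}(T)+O_k\big(\eta^{(t+1)/3}+\gamma\big)+o(1).$$
*If $t=k$, the term $\eta^{(t+1)/3}$ can be omitted.*

*Proof.* For $U\subseteq[k]$, let $a^U$ have entry $a_i$ for $i\in U$ and entry $a_i'$ for $i\notin U$. Define
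$$\Delta(J)=\sum_{U\subseteq J}(-1)^{|J\setminus U|}\,\mathbf 1[\tau(a^U)=L].$$
By Möbius inversion,
$$\mathbf 1[\tau(a)=L]-\mathbf 1[\tau(a')=L]=\sum_{\emptyset\ne J\subseteq[k]}\Delta(J).\tag{5}$$

*Sets with $|J|\le t$.* Fix $L$ and all the entries of a tuple except the $i$th. We claim that the taxa which, placed in position $i$, give $\tau=L$ form a simple set.

Suppose that this set is nonempty. Then $L$ prescribes the edge of the tree induced by the other $k-1$ entries to which the new leaf must attach. This edge corresponds to a path of $T$, with ends $v$ and $v'$ say. The required taxa are those in both the component of $T-v$ containing $v'$ and the component of $T-v'$ containing $v$. This is an intersection of two sides of edges, which proves the claim.

Now pick $i\in J$, and pair each $U\subseteq J\setminus\{i\}$ with $U\cup\{i\}$. Lemma 4.3 applies to each pair, so $|\mathbb E\Delta(J)|\le2^k\gamma$.

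*Sets with $|J|>t$.* These exist only if $t<k$. Root $T$ as in Lemma 4.5. With probability $1-o(1)$, no two of the pairs $z_j$ share a taxon, and we assume this.

Suppose that exchanging $a_i$ and $a'_i$ changes $\tau(a^U)$ for some $U$. Then it changes some quartet containing position $i$. So $P_i$ contains the median of the other three leaves of this quartet. That median is the lowest common ancestor of two of them, and hence $i$ is active.

Consequently, if $J$ contains an inactive position, the terms of $\Delta(J)$ cancel in pairs. Lemmas 2.3 and 4.5 give
$$\mathbb E|\Delta(J)|\le2^k\Pr[\text{at least }t+1\text{ positions are active}]+o(1)=O_k\big(\eta^{(t+1)/3}+\gamma\big)+o(1),$$
where we used $(t+1)/3\ge1$.

Take expectations in (5), and recall that $\Pr[\tau(a)\ne L]=\mathrm{err}(T)+o(1)$. $\square$

### 4.3 Constructing a tree from the partition

Fix an arbitrary rooted binary tree on each cell of the final partition $\mathcal P_r$. A *candidate* is obtained from a tree whose leaves are these cells, by substituting the fixed rooted trees for the leaves. The number of candidates is constant. The algorithm returns a candidate $T^*$ that minimizes $\mathrm{err}_{\mathcal Q}$.

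*Proof of Theorem 1.2.* Each candidate is evaluated in $O(m+n)$ time, using constant time lowest common ancestor queries. There are constantly many calls to BISECT. This gives the stated running time and sample size.

Suppose that some $\mathcal P_j$ is $2\xi$-regular. Choose an independent uniform representative from each of its cells, and take the tree that $T$ induces on the representatives. Replace each representative by a rooted tree on its cell, assembled from the fixed trees of the final cells that it contains. The result $T'$ is a candidate.

The cells $V_1,\dots,V_k$ of a draw are distinct except with probability at most $k^2/\kappa_0$. Given distinct cells, their representatives are distributed as $a'$ and are independent of $(a,L)$. Thus
$$\mathbb E\,\mathrm{err}(T')\le\Pr[\tau(a')\ne L]+k^2/\kappa_0+o(1).$$
By Lemma 4.6, some candidate satisfies
$$\mathrm{err}(T')\le\mathrm{err}(T)+C_k\eta^{(t+1)/3}+C_k\gamma+k^2/\kappa_0+o(1),$$
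where $C_k$ depends only on $k$, and the term involving $\eta$ is absent if $t=k$.

Choose $h$, and then $\xi\le1/20$, such that $\gamma\le1$ and $C_k\gamma\le\epsilon/5$. Choose $\kappa_0\ge\max\{k,5k^2/\epsilon\}$. Finally choose $C$ large enough to supply all the calls to BISECT and to make the right side of (1) at most $\epsilon/5$.

With probability at least $0.95-o(1)$, both (1) and the conclusion of Lemma 4.2 hold. Since (1) applies to all trees simultaneously, and $T$ minimizes $\mathrm{err}$, the excess of $T^*$ is then at most $C_k\eta^{(t+1)/3}+\epsilon$ for large $n$. If $t=k$, it is at most $\epsilon$. $\square$

## 5 Discussion

The hard instances are simple to describe. All the errors concern the inner structure of one clade, containing a fraction of order $\eta^{1/3}$ of the taxa, and the rest of the phylogeny may be given to the algorithm. Theorem 1.2 shows that, under the XOR hypotheses, such instances are the worst possible up to a factor depending only on $k$.

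Theorem 1.1 remains true for sources that assign one fixed tree to each $k$-set. To see this, draw that tree once for every set from the source of Section 3. The error rate is still at most $\eta$. Since $m=o(n^{k/2})$, with high probability no set is sampled twice, so the distribution of the sample changes by $o(1)$.

The exponents greater than $1$ depend on uniform sampling. Take $s=k$ in Section 3, and sample only the sets having at most two or exactly $k$ taxa in $S$. This omits an $O(\sigma^3)$ fraction of the sets. The error rate drops to $O(\sigma^k)$, while the gap remains $\Omega(\sigma^k)$. Under Hypothesis XOR$_k$, such missing data therefore force an excess proportional to the error rate for all sample sizes $n\log n\ll m\le n^{k/2-\delta}$.

Our algorithm is meant to establish tightness. Its running time hides a constant that is doubly exponential in a polynomial of $1/\epsilon$, and its analysis uses the independence of the draws. The constants $c_k$ and $C_k$ are also far apart. It would be interesting to find the best coefficients of $\eta$ and $\eta^{4/3}$ for quartets.

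## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[2] S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[3] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

[4] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461, 2026.

[5] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817, 2026.

[6] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[7] V. Chatziafratis and K. Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. *FOCS*, 2023.

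[8] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[9] T. d'Orsi and L. Trevisan. A Ihara-Bass formula for non-Boolean matrices and strong refutations of random CSPs. *CCC*, 2023.

[10] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[12] T. Jiang, P. Kearney, and M. Li. A polynomial time approximation scheme for inferring evolutionary trees from quartet topologies and its application. *SIAM Journal on Computing*, 30(6):1942–1961, 2001.

[13] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[14] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4):1094–1122, 1992.

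[15] A. Montanari and N. Sun. Spectral algorithms for tensor completion. arXiv:1612.07866, 2016.

[16] S. Snir and S. Rao. Quartets MaxCut: a divide and conquer quartets algorithm. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 7(4):704–718, 2010.

[17] S. Snir and R. Yuster. Reconstructing approximate phylogenetic trees from quartet samples. *SODA*, 2010.

[18] S. Snir and R. Yuster. A linear time approximation scheme for maximum quartet consistency on sparse sampled inputs. *SIAM Journal on Discrete Mathematics*, 25(4):1722–1736, 2011.

[19] M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees. *Journal of Classification*, 9(1):91–116, 1992.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[21] D. Xia and M. Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980, 2017.
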